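# Bounding the Distribution of Treatment Effects When Counterfactuals Cannot Be Predicted

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariates tighten the bounds on the share of people harmed by a treatment. Existing covariate-adjusted confidence intervals gain from them only as far as a predictor can be learned from the sample. I construct an interval that does not need to learn one and is valid in finite samples in every randomized experiment. In linear models with $d$ Gaussian covariates and $n$ observations, it converges to the sharp identified set for $d$ as large as $n^{1+o(1)}$, and no valid interval converges beyond that point. With common slopes and $n^{0.9}\le d\le n^2$, it attains the optimal rate $\log(1+d/n)/\log n$. Intervals based on a learned adjustment cannot beat $\min\{1,d/n\}$, whatever the learner.

## 1 Introduction

How many participants does a program leave worse off? A randomized trial cannot answer this exactly, because each participant is seen in one arm only. It does give bounds, and covariates that predict the outcomes make those bounds tighter. Must the researcher be able to learn the prediction in order to benefit from it? This paper shows that she need not.

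The parameter is
$$\theta=P(Y(1)-Y(0)\le\delta)$$
for a fixed $\delta$. The data are outcomes $Y$, assignments $D$ and covariates $X$ from an experiment with a known propensity score.

Fava (2026a) bounds $\theta$ through the marginal distributions of $Y(j)-s(X)$. He estimates the adjustment $s$ on some folds and evaluates the bound on the others. His main result, Theorem 4, gives uniform asymptotic coverage when $\hat s$ has a probability limit and conditions on continuity, uniqueness and variances hold. By his Theorem 5, the intervals approach the sharp bounds when $\hat s$ is consistent for the optimal adjustment. When the number of covariates is comparable to the sample size, a consistent $\hat s$ need not exist.

My first contribution is a family of bounds that can be estimated without a consistent first stage. I assign units to overlapping strata according to the *expectation* of a noisy learner. That expectation is unknown, but the stratum weights have unbiased estimators. These estimators can be negative and very inaccurate for any one unit. Their errors nevertheless cancel across units, and the cancellation can be certified from the data.

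My main contribution is the resulting confidence interval and its optimality. Coverage holds at every sample size and uses only the experimental design. To measure length, I consider linear models with $d$ Gaussian covariates and slopes common to both arms. The table gives the order of the worst-case distance from the lower confidence limit to the sharp bound.

| Number of covariates | Learned adjustment, any learner | This paper (optimal) |
|---|---|---|
| $n^{0.9}\le d\ll n$ | at least $d/n$ | $d/(n\log n)$ |
| $d\asymp n$ | constant | $1/\log n$ |
| $n\ll d\le n^{1+o(1)}$ | constant | $\log(d/n)/\log n\to0$ |
| $d\ge n^{1+\epsilon}$ | constant | constant |

Intersecting my interval with those in Fava's Theorem 4 preserves that theorem's guarantee, so the gain costs nothing where his conditions hold (Corollary 2).

The bounds on $\theta$ are due to Makarov (1982) and, with covariates, to Fan and Park (2010). Zhang and Richardson (2024) give the correct form when outcomes have atoms. The closest inference methods, besides Fava's, are those of Semenova (2025) and Ji, Lei and Spector (2026), which evaluate an estimated dual solution. Theorem 5 below covers that approach too. Du and Li (2026) give design-based inference from adjusted outcomes, and Fava (2026b) accounts for correlation across folds. Neither aims to remove the loss from an inaccurate first stage.

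That predictability can be easier to estimate than a predictor is known. Kong and Valiant (2018) show it for regression and classification, and Kong, Valiant and Brunskill (2020) for policy values. Their guarantees rest on assumptions about the covariates or the outcome model, whereas coverage here needs none. Lee and Barber (2021) find a related distribution-free phenomenon for discrete covariates.

I also borrow several tools. The weights act like the deconvoluting kernels of Stefanski and Carroll (1990) and use the Poisson estimator (see Beskos et al., 2006). Unbiased estimation of polynomial approximations follows Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The lower bound combines oscillating perturbations (Carroll and Hall, 1988) with moment matching along a hidden direction (Diakonikolas, Kane and Stewart, 2017).

Section 2 introduces the bounds, Section 3 the confidence interval, and Section 4 the results on length. Section 5 concludes. The Appendix contains the remaining proofs.

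## 2 Setup and Identification via Soft Strata

Shifting $Y(0)$ reduces the problem to $\delta=0$.

**Assumption 1.** The observations $W_i=(Y_i,D_i,X_i)$ are i.i.d., with $Y=Y(D)$ and $(Y(1),Y(0))$ independent of $D$ given $X$. The propensity score $p(x)$ is known and lies in $[1/b,1-1/b]$ for some $b\ge2$.

Let
$$G(t\mid x)=P(Y(1)\le t\mid X=x)-P(Y(0)<t\mid X=x).$$
The infimum of $\theta$ over joint distributions compatible with the observables is
$$\theta_L^*=E\sup_tG(t\mid X)$$
(Fan and Park, 2010; Zhang and Richardson, 2024). An adjustment $s$ induces the bound $\Delta(s)=E\,G(s(X)\mid X)\le\theta_L^*$.

I present the lower bound only. For the sharp upper bound $\theta_U^*$, apply the same arguments to $1-\theta$ with
$$P(Y(0)\le t\mid X=x)-P(Y(1)\le t\mid X=x)$$
in place of $G$.

Fix a dimension $q$, an integer $Q\ge2$ and a mesh $h>0$, and put $\omega=2\pi q/h$. Let $J$ be the Fejér–Korovkin kernel
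$$J(z)=\frac2Q\Big|\sum_{k=1}^{Q-1}\sin(\pi k/Q)e^{\mathrm ikz}\Big|^2 .$$
Strata are indexed by $l\in(\mathbb Z\cap(-Q/2,Q/2])^q$. A point $y\in\mathbb R^q$ has weight
$$w_l(y)=\prod_{j=1}^q\frac1Q\,J\Big(\frac{2\pi(y_j/h-l_j)}{Q}\Big)$$
in stratum $l$.

**Lemma 1.** The weights are nonnegative and sum to one. If $\|y\|_\infty\le Qh/4$, then
$$\sum_lw_l(y)\|y-hl\|^2\le9qh^2. \tag{1}$$
Each weight is a finite sum $w_l(y)=\sum_\xi a_{l,\xi}e^{\mathrm i\xi'y}$ with $\|\xi\|_1\le\omega$ and $\sum_\xi|a_{l,\xi}|\le1$.

Take any index $\mu(x)\in\mathbb R^q$ and any preliminary adjustment $s_0(x)$. Choosing a separate threshold in each stratum gives
$$\bar\theta=\sum_l\sup_tE\big[w_l(\mu(X))\,G(s_0(X)+t\mid X)\big].$$

**Theorem 1 (Bounds induced by soft strata).** Under Assumption 1, $\bar\theta\le\theta_L^*$.

Suppose also that $G(\cdot\mid x)$ has second derivative bounded in absolute value by $C_G$ and is maximized at $s^*(x)\in\mathbb R$. Then, for every $S:\mathbb R^q\to\mathbb R$ with Lipschitz constant $L$,
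$$\theta_L^*-\bar\theta\le C_G\Big\{E\big[s^*(X)-s_0(X)-S(\mu(X))\big]^2+9qL^2h^2\Big\}+2P\big(\|\mu(X)\|_\infty>Qh/4\big).$$

*Proof.* The first claim holds because the weights are nonnegative and sum to one. For the second, use the threshold $S(hl)$ in stratum $l$. By Taylor's theorem at the maximizer, the loss at $x$ is at most
$$\tfrac12C_G\big(s^*-s_0-S(hl)\big)^2\le C_G\big\{(s^*-s_0-S(\mu))^2+L^2\|\mu-hl\|^2\big\}.$$
The loss is also at most $2$. Apply (1) where $\|\mu(x)\|_\infty\le Qh/4$, and the bound $2$ elsewhere. ∎

With $Q=2$ the weights are constant, and $\bar\theta=\sup_t\Delta(s_0+t)$ is the target of covariate adjustment.

## 3 Finite-Sample Inference with Unbiased Weights

Let $\kappa(x,W)\in[-1,1]^q$ be any measurable function, and take
$$\mu(x)=E\,\kappa(x,W).$$
Thus $\mu$ is the expectation of the learner that averages $\kappa(x,W_i)$ over a training sample. Both $\kappa$ and $s_0$ may be fitted by any method on a separate auxiliary sample. All statements are then conditional on that sample.

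The construction has a degree $\nu\in\{2,4,6,\dots\}\cup\{\infty\}$. The case $\nu=\infty$ is simpler and suffices for $d\le n$ in Section 4. Write $\exp_\nu(z)=\sum_{k=0}^\nu z^k/k!$, and use the operator norm for matrices.

**Definition 1 (Confidence limit).** Let $n\ge4$, $m=\lfloor n/4\rfloor$, $\lambda=\log(8qm^2/\alpha)$ and $R=(2\lambda/m)^{1/2}$.

(i) *Splitting.* Form a main sample $W_1,\dots,W_m$, a calibration sample $W_1'',\dots,W_m''$ and a training sample $W_1',\dots,W_{2m}'$. Draw $N\sim\mathrm{Poisson}(m)$ independently. If $N>2m$, report $\hat L=0$ and stop.

(ii) *Calibration.* Let $M_j$ be the $m\times m$ matrix with entries $\kappa_j(X_i,W''_{i'})$. Set
$$\hat\Lambda=\max\Big\{\frac2m\max_j\|M_j\|^2,\ 8\lambda\Big\},\qquad 
\hat\sigma^2=1\wedge\max\Big\{\frac2m\max_{i,j}\sum_{i'}M_{j,ii'}^2,\ \frac{8\lambda}m\Big\}.$$
If $\nu=\infty$, put $I(x)=1$. Otherwise put $I(x)=\mathbb I\{\|m^{-1}\sum_{i'}\kappa(x,W''_{i'})\|_\infty\le2R\}$.

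(iii) *Weights.* For a real function $g$ of one observation, let $e_0(g)=1$ and
$$e_k(g)=m^{-k}\sum_{i_1<\dots<i_k\le N}g(W'_{i_1})\cdots g(W'_{i_k}).$$
Define
$$\hat w_l(x)=\sum_\xi a_{l,\xi}\sum_{0\le k<\nu}\mathrm i^k\,e_k\big(\xi'\kappa(x,\cdot)\big),\qquad 
\hat H(x)=\omega^\nu\sum_je_\nu\big(\kappa_j(x,\cdot)\big),$$
with $\hat H=0$ if $\nu=\infty$. The weights are real by conjugate symmetry.

(iv) *Estimator.* Let
$$V_i(t)=\frac{D_i\,\mathbb I\{Y_i\le s_0(X_i)+t\}}{p(X_i)}-\frac{(1-D_i)\,\mathbb I\{Y_i<s_0(X_i)+t\}}{1-p(X_i)},$$
$$\hat\Delta_l(t)=\frac1m\sum_{i=1}^mI(X_i)\hat w_l(X_i)V_i(t),\qquad 
\hat\theta=\sum_l\sup_t\hat\Delta_l(t)-\frac{bQ^q}m\sum_{i=1}^mI(X_i)\hat H(X_i).$$

(v) *Critical value.* Put $F=1$ if $\nu=\infty$, and $F=\exp_\nu(3\omega R)$ otherwise. Let
$$\Gamma^2=F^2\sum_{k=1}^\nu\frac{(\omega^2/m)^k\,\hat\sigma^{2k-2}}{k!},\qquad 
\hat c=\frac{4bQ^q}{\alpha\sqrt m}\Big\{\big(\log_2(2m)+q\big)\Gamma\hat\Lambda^{1/2}+4\Big\}.$$
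Report $\hat L=\max\{\hat\theta-\hat c,\,0\}$.

When $\nu=\infty$, the inner sum in (iii) equals $\prod_{i\le N}\{1+\mathrm i\,\xi'\kappa(x,W_i')/m\}$. Its expectation is exactly $e^{\mathrm i\xi'\mu(x)}$, so $\hat w_l(x)$ is unbiased for $w_l(\mu(x))$.

A finite $\nu$ lowers the variance when the learner is very noisy. The resulting bias is at most
$$H(x)=\omega^\nu\sum_j\mu_j(x)^\nu/\nu!,$$
and the last term of $\hat\theta$ pays for it. Set $H=0$ if $\nu=\infty$.

**Theorem 2 (Finite-sample validity and accuracy).** Under Assumption 1, for every $\alpha\in(0,1)$, every $n\ge4$ and all choices of $(\kappa,s_0,Q,h,\nu)$,
$$P(\hat L\le\theta_L^*)\ge1-\alpha .$$
Moreover,
$$E(\theta_L^*-\hat L)_+\le\theta_L^*-\bar\theta+2E\hat c+T+\frac2m+e^{-m/3}. \tag{2}$$
Here $T=0$ if $\nu=\infty$, and $T=P(\|\mu(X)\|_\infty>R)+2bQ^qEH(X)$ otherwise.

Let $\hat U$ be the analogous upper limit. Computing both limits at level $\alpha/2$ gives an interval $[\hat L,\hat U]$ that contains the whole identified set with probability at least $1-\alpha$.

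**Remark 1.** The loss from a learned adjustment is governed by its squared bias plus its variance. Theorem 1 replaces the variance by a multiple of $h^2$, and $h^2$ can be smaller than the variance by a factor $\log n$.

To see why, take $\nu=\infty$, so that $\Gamma^2\le\hat\sigma^{-2}\exp(\omega^2\hat\sigma^2/m)$. If $h^2$ is a large multiple of $\hat\sigma^2/(m\log n)$, the exponential is a small power of $n$. It is offset by the factor $\hat\Lambda/(m\hat\sigma^2)$, which measures how much of the learner's noise lies in any single direction.

## 4 Large-Sample Inference with Many Covariates

The following model is used only to evaluate the length of the interval. Coverage does not depend on it.

**Assumption 2.** The propensity score is a fixed constant $p$, and $X\sim N(0,I_d)$. For $j=0,1$,
$$Y(j)=\beta_j'X+\varepsilon_j,\qquad\|\beta_j\|\le1,$$
where $\varepsilon_j$ is independent of $X$, $E\varepsilon_j^2\le2$, and $\varepsilon_j$ has a differentiable density $f_j$ with $|f_j'|\le1$.

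Let $\mathcal P_d$ be the set of such distributions, and let $\mathcal P_d^0$ be the subset with $\beta_0=\beta_1$. The slopes need not be sparse, and the error densities are unknown. Define
$$r_n=\frac{\log(1+d/n)}{\log n}.$$

In Definition 1, take $q=2$, $s_0=0$ and
$$\kappa_j(x,W)=\mathbb I\{D=j\}\operatorname{sign}(x'X)\tanh(Y),\qquad j=0,1.$$
Let $r=Ar_n$, where $A$ and $A_1$ below are large absolute constants. If $r>1/4$, report $[0,1]$. Otherwise use
$$h=\sqrt{r/d},\qquad Q=\lceil r^{-1/2}\log(1/r)\rceil,\qquad 
\nu=\begin{cases}\infty,&d\le n,\\ 2\lceil A_1/r\rceil,&d>n.\end{cases}$$

**Theorem 3 (Convergence to the sharp bounds).** There is a constant $C$, depending only on $p$ and $b$, such that for all large $n$, all $d\ge n^{0.9}$ and all $\alpha\in[1/\log n,1)$,
$$\sup_{P\in\mathcal P_d^0}E(\theta_L^*-\hat L)_+\le Cr_n,\qquad 
\sup_{P\in\mathcal P_d}E(\theta_L^*-\hat L)_+\le C\sqrt{r_n}.$$
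The same bounds hold for $E(\hat U-\theta_U^*)_+$.

The next result shows that the first rate cannot be improved. This remains so if coverage is only asymptotic and the distribution of the covariates is known.

**Theorem 4 (Optimality).** Fix $\alpha\in(0,1)$ and let $d=d_n\ge n^{0.9}$. Let $L_n$ be any statistics with
$$\liminf_n\inf_PP(L_n\le\theta_L^*)\ge1-\alpha,$$
where the infimum is over all distributions satisfying Assumption 1 with $X\sim N(0,I_d)$ and propensity score $p$. Then, for an absolute constant $c>0$,
$$\liminf_n\sup_{P\in\mathcal P_d^0}P\big(\theta_L^*-L_n\ge c\min\{1,r_n\}\big)\ge1-\alpha .$$

**Corollary 1.** Let $d\ge n^{0.9}$. A valid interval that converges to the sharp identified set uniformly over $\mathcal P_d$ exists if and only if $d\le n^{1+o(1)}$.

This follows from Theorems 2–4, since $r_n\to0$ exactly when $d\le n^{1+o(1)}$. No choice of learner lets covariate adjustment do as well.

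**Theorem 5 (The limit of learned adjustments).** Let $d\ge n^{0.9}$, and let $\hat\theta^F$ be the sample-splitting or cross-fitting lower-bound estimator of Fava (2026a). Allow any learner, with a fixed split proportion or number of folds. Then, for some $c>0$ and all large $n$,
$$\sup_{P\in\mathcal P_d^0}E(\theta_L^*-\hat\theta^F)\ge c\min\{1,d/n\}.$$
The same holds for any estimator that, on each held-out fold, is conditionally unbiased for the value of a feasible dual solution fitted on the other folds.

The lower confidence limits of these methods lie below their point estimates, so they inherit this gap. The methods can, however, be combined with mine.

**Corollary 2.** Let $\mathrm{CI}^F$ be any of the three intervals in Theorem 4 of Fava (2026a). Compute $\hat L$ and $\hat U$ at level $1/\log n$. Then $\mathrm{CI}^F\cap[\hat L,\hat U]$ has uniform asymptotic coverage at least $1-\alpha$ under the assumptions of that theorem. It is never longer than $\mathrm{CI}^F$, and its endpoints satisfy the bounds of Theorem 3.

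Indeed, by Theorem 2 the intersection loses at most $2/\log n$ in coverage.

## 5 Conclusion

Valid inference on the sharp bounds does not require a consistent estimate of the optimal adjustment. In Gaussian linear designs, learned adjustments stop converging once $d$ is proportional to $n$. The interval proposed here converges up to $d=n^{1+o(1)}$, which is the limit for any valid method.

Two limitations remain. The critical value is conservative and the gains are logarithmic, so I make no claim about performance at moderate sample sizes. Also, when the slopes differ across arms, the dimension threshold is sharp, but I have not shown that the rate $\sqrt{r_n}$ is optimal.

## Appendix

The constants $c$ and $C$ may change from line to line.

### A.1 Proofs for Sections 2 and 3

**Proof of Lemma 1.** It suffices to treat $q=1$ and take products. Let $z_k=\sqrt{2/Q}\sin(\pi k/Q)$, so that
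$$\sum_kz_k^2=1,\qquad z_{k-1}+z_{k+1}=2\cos(\pi/Q)z_k .$$
Hence $J$ has degree at most $Q-2$ and nonnegative Fourier coefficients, with $J_0=1$ and $J_1=\cos(\pi/Q)$. By Cauchy–Schwarz, their sum is $J(0)\le Q$. This proves the claim about the expansion.

Averaging a trigonometric polynomial of degree less than $Q$ over $Q$ equally spaced points returns its constant coefficient. Therefore $\sum_lw_l=1$ and
$$\sum_lw_l(y)\Big\{1-\cos\frac{2\pi(y/h-l)}Q\Big\}=1-\cos\frac\pi Q\le\frac{\pi^2}{2Q^2}.$$
Let $d_l$ be the distance from $y$ to $hl+Qh\mathbb Z$. Since $1-\cos z\ge2z^2/\pi^2$ on $[-\pi,\pi]$, we get $\sum_lw_l(y)d_l^2\le h^2$. If $|y|\le Qh/4$, then $|y-hl|\le3d_l$, which gives (1). ∎

**Proof of Theorem 2.** Extend the training sample to an infinite i.i.d. sequence, so that $\hat\theta$ is always defined. On $\{N>2m\}$ the reported limit is $0$, which covers. Write $E_*$ and $\operatorname{Var}_*$ for moments conditional on the main and calibration samples.

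*Step 1: Calibration.* Given the main sample, let $C_j$ be the matrix with entries $E_W[\kappa_j(X_i,W)\kappa_j(X_{i'},W)]$. Let $\mathcal E$ be the event that, for all $i$ and $j$,
$$\|C_j\|\le\hat\Lambda,\qquad C_{j,ii}\le\hat\sigma^2,\qquad\Big|\frac1m\sum_{i'}\kappa_j(X_i,W''_{i'})-\mu_j(X_i)\Big|\le R.$$

By Chernoff's inequality, an average of $m$ i.i.d. variables in $[0,\tau]$ with mean $a$ is at most $a/2$ with probability at most $e^{-ma/(8\tau)}$. Apply this to $\{\sum_iv_i\kappa_j(X_i,W'')\}^2\in[0,m]$, where $v$ is a leading unit eigenvector of $C_j$. The sample average is at most $\|M_j\|^2/m$, so the first inequality fails with probability at most $e^{-\lambda}$.

Applying it to $\kappa_j(X_i,W'')^2$ gives the same bound for the second inequality. Hoeffding's inequality gives $2e^{-\lambda}$ for the third. Hence
$$P(\mathcal E^c)\le4qme^{-\lambda}=\alpha/(2m).$$
When $\nu<\infty$, every unit with $I(X_i)=1$ satisfies $\|\mu(X_i)\|_\infty\le3R$ on $\mathcal E$.

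*Step 2: Moments of the weights.* For bounded real $g,g'$ and complex $z,z'$, the Poisson generating function gives
$$E\prod_{i\le N}\Big(1+\frac{zg(W_i')}m\Big)\Big(1+\frac{z'g'(W_i')}m\Big)=\exp\Big(zEg+z'Eg'+\frac{zz'E[gg']}m\Big).$$
For a polynomial or an exponential $f$, set $\hat f(g)=\sum_kf^{(k)}(0)e_k(g)$. Then $E\hat f(g)=f(Eg)$ and
$$\operatorname{Cov}\big(\hat f(g),\hat f(g')\big)=\sum_{k\ge1}f^{(k)}(Eg)\,\overline{f^{(k)}(Eg')}\,\frac{(E[gg']/m)^k}{k!}. \tag{3}$$
For exponentials this is the preceding identity. For polynomials it follows by differentiating that identity at $z=z'=0$.

For real $y$ and finite $\nu$, we have $|e^{\mathrm iy}-\sum_{k<\nu}(\mathrm iy)^k/k!|\le|y|^\nu/\nu!$. Lemma 1 therefore yields, for every $\nu$,
$$|E_*\hat w_l(x)-w_l(\mu(x))|\le H(x)=E_*\hat H(x). \tag{4}$$

Now work on $\mathcal E$. Fix a frequency $\xi$, and put
$$g_i=\xi'\kappa(X_i,\cdot)/\omega,\qquad f(y)=\sum_{k<\nu}(\mathrm i\omega y)^k/k! .$$
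By Minkowski's inequality, the matrix $B=(E[g_ig_{i'}])$ has norm at most $\hat\Lambda$ and diagonal entries at most $\hat\sigma^2$.

Schur's inequality states that $\|B\circ B'\|\le\|B\|\max_iB'_{ii}$ for the entrywise product of positive semidefinite matrices. So the $k$th entrywise power of $B$ has norm at most $\hat\Lambda\hat\sigma^{2k-2}$. If $I(X_i)=1$, then $|f^{(k)}(Eg_i)|\le F\omega^k$, and this derivative vanishes for $k>\nu$.

By (3), for any real $v_i$ that vanish where $I(X_i)=0$,
$$\operatorname{Var}_*\Big(\sum_iv_i\hat f(g_i)\Big)\le\hat\Lambda\Gamma^2\sum_iv_i^2 .$$
For finite $\nu$, the same argument applies to $f(y)=(\omega y)^\nu/\nu!$ with $g_i=\kappa_j(X_i,\cdot)$. Summing over frequencies and coordinates by Minkowski's inequality,
$$\operatorname{Var}_*\Big(\sum_iv_i\hat w_l(X_i)\Big)\le\hat\Lambda\Gamma^2\|v\|^2,\qquad 
\operatorname{Var}_*\Big(\sum_iv_i\hat H(X_i)\Big)\le q^2\hat\Lambda\Gamma^2\|v\|^2. \tag{5}$$

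*Step 3: Decomposition.* Let
$$\tilde\Delta_l(t)=\frac1m\sum_iI(X_i)w_l(\mu(X_i))V_i(t),\qquad\bar H=\frac1m\sum_iI(X_i)H(X_i).$$
Let $\Delta_l^I(t)$ be the expectation of $\tilde\Delta_l(t)$ given the calibration sample, and put $\bar\theta^I=\sum_l\sup_t\Delta_l^I(t)$. Since $\sup_tG(t\mid x)\ge0$, we have $\bar\theta^I\le\theta_L^*$. Define
$$\epsilon_1=\sum_l\sup_t|\hat\Delta_l-E_*\hat\Delta_l|+bQ^q\Big|\frac1m\sum_iI(X_i)\hat H(X_i)-\bar H\Big|,\qquad 
\epsilon_2=\sum_l\sup_t|\tilde\Delta_l-\Delta_l^I|.$$
By (4), $|E_*\hat\Delta_l-\tilde\Delta_l|\le b\bar H$. Thus
$$\bar\theta^I-2bQ^q\bar H-\epsilon_1-\epsilon_2\le\hat\theta\le\theta_L^*+\epsilon_1+\epsilon_2. \tag{6}$$

*Step 4: Maximal inequalities.* Order the main sample by $Y_i-s_0(X_i)$, placing treated units first among ties. For each $t$, the units with $V_i(t)\ne0$ form an initial segment of this order. An initial segment is a union of at most one dyadic block from each of at most $\log_2(2m)$ scales.

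By (5), on $\mathcal E$ the variances of the block sums at any one scale add up to at most $b^2\hat\Lambda\Gamma^2m$. Hence
$$E_*\epsilon_1\le bQ^q\big(\log_2(2m)+q\big)\Gamma(\hat\Lambda/m)^{1/2}\quad\text{on }\mathcal E.$$
Symmetrization and Doob's $L^2$ inequality along the same order give $E\epsilon_2\le4bQ^q/\sqrt m$.

The critical value $\hat c$ is $4/\alpha$ times the sum of these two bounds. Two applications of Markov's inequality give
$$P(\epsilon_1+\epsilon_2>\hat c)\le\alpha/(2m)+\alpha/4+\alpha/4\le\alpha.$$
With (6), this proves coverage.

*Step 5: Accuracy.* On $\mathcal E\cap\{N\le2m\}$, (6) gives
$$(\theta_L^*-\hat L)_+\le\theta_L^*-\bar\theta^I+2bQ^q\bar H+\epsilon_1+\epsilon_2+\hat c.$$
Off this event the left side is at most one, and the probability of being off it is at most $1/m+e^{-m/3}$.

By Step 4, $E[(\epsilon_1+\epsilon_2)\mathbb I_{\mathcal E}]\le E\hat c$. Finally, $E(\bar\theta-\bar\theta^I)\le P(I(X)=0)$. This probability is zero if $\nu=\infty$. Otherwise it is at most $P(\|\mu(X)\|_\infty>R)+1/m$, by Hoeffding's inequality. This proves (2). ∎

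### A.2 Proofs for Section 4

I use three standard facts.

- If $\varrho$ is a coordinate of a uniform point on the unit sphere in $\mathbb R^d$, then
$$E\varrho^{2k}\le(2k-1)!!\,d^{-k},\qquad P(|\varrho|>t)\le2e^{-dt^2/2}. \tag{7}$$
- If $Z,Z'$ are jointly standard normal with correlation $t$, then $E[\operatorname{sign}Z\operatorname{sign}Z']=(2/\pi)\arcsin t$ (Sheppard's formula).
- For the same $Z,Z'$, we have $E[\psi(Z)\overline{\psi(Z')}]=\sum_k|\psi_k|^2t^k$, where $\psi_k$ are the orthonormal Hermite coefficients of $\psi$ (Mehler's formula).

**Proof of Theorem 3.** The claims are trivial if $r>1/4$, so assume $r\le1/4$.

*Step 1: The index.* Fix $j$, and let $u$ be a unit vector with $\beta_j=\|\beta_j\|u$. Put $\varrho_j=u'x/\|x\|$ and $\zeta=u'X$. Then
$$E[\operatorname{sign}(x'X)\mid\zeta]=2\Phi\Big(\frac{\varrho_j\zeta}{\sqrt{1-\varrho_j^2}}\Big)-1=\sqrt{2/\pi}\,\varrho_j\zeta+O\big(|\varrho_j|^3(1+|\zeta|^3)\big).$$
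Gaussian integration by parts gives $E[\zeta\tanh Y(j)]=\|\beta_j\|E\operatorname{sech}^2Y(j)$. Therefore
$$\mu_j(x)=\gamma_j\frac{\beta_j'x}{\|x\|}+O(|\varrho_j|^3),\qquad\gamma_j=\sqrt{2/\pi}\,P(D=j)\,E\operatorname{sech}^2Y(j).$$
Since $EY(j)^2\le3$, we have $c\le\gamma_j\le1$.

The direction and length of $X$ are independent, and $E(\|X\|-\sqrt d)^2\le2$. With (7), this gives
$$|\mu_j(x)|\le C|\varrho_j|,\qquad E\big(\sqrt d\,\mu_j(X)/\gamma_j-\beta_j'X\big)^2\le C/d. \tag{8}$$
The first constant is absolute. It follows that
$$P(\|\mu(X)\|_\infty>Qh/4)\le4e^{-c\log^2(1/r)}\le Cr.$$

*Step 2: The target bound.* Suppose first that $\beta_0=\beta_1=\beta$. If $\theta_L^*=0$ there is nothing to prove. Otherwise $G(\cdot\mid x)$ is maximized at $\beta'x+t^*$ for some finite $t^*$.

Apply Theorem 1 with $C_G=2$ and $S(y)=t^*+\sqrt d\,y_1/\gamma_1$. By (8),
$$\theta_L^*-\bar\theta\le C(1/d+dh^2+r)\le Cr.$$

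For general slopes, note that $|f_j'|\le1$ implies $f_j\le1$. So $G(t\mid x)=g(t,z)$ with $z=(\beta_0'x,\beta_1'x)$, where $g$ is 1-Lipschitz in each coordinate of $z$.

In stratum $l$, use a threshold that nearly maximizes $g(\cdot,z_l)$, where $z_l=(\sqrt d\,hl_j/\gamma_j)_j$. The loss is at most $2\|z-z_l\|_1$ plus an arbitrarily small amount. By (1), (8) and Cauchy–Schwarz, $\theta_L^*-\bar\theta\le C\sqrt r$.

*Step 3: Truncation.* Suppose $d>n$. By (7), (8) and $\omega^2=16\pi^2d/r$,
$$EH(X)\le2\Big(\frac{C\omega^2}{d\nu}\Big)^{\nu/2}\le2\Big(\frac{C'}{r\nu}\Big)^{\nu/2}\le2e^{-1/r}$$
once the absolute constant $A_1$ is large enough. Thus $Q^2EH(X)\le Cr$.

Also $P(\|\mu(X)\|_\infty>R)\le4e^{-cd\lambda/m}\le Cn^{-c}$, while $r\ge c/\log n$. Hence $T\le Cr$.

*Step 4: The factor $\Gamma$.* If $d\le n$, then $\omega^2/m\le C(\log n)/A$, so $\Gamma\le n^{C/A}$.

If $d>n$, put $v=d/n$ and note that $\lambda\le C\log n$. Then
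$$\frac{\omega^2}{m\nu}\le Cv,\qquad\frac{3\omega R}{\nu}\le C\sqrt{vr\log n}\le C\sqrt A\,v .$$
Since $\exp_\nu(z)\le e^\nu\max\{1,z/\nu\}^\nu$ for $z\ge0$, we obtain $\Gamma^2\le(CAv^3)^\nu$. Moreover $\nu\le4A_1\log n/\{A\log(1+v)\}$. It follows that
$$\log\Gamma\le C\,\frac{1+\log A}{A}\,\log n .$$
In both cases, a large absolute $A$ gives $\Gamma\le n^{0.01}$.

*Step 5: The critical value.* Let $\mathbf S$ be the matrix with entries $\operatorname{sign}(X_i'X''_{i'})$. Each $M_j$ equals $\mathbf S$ times a diagonal matrix of norm at most one.

In the expansion of $\operatorname{tr}(\mathbf S\mathbf S'\mathbf S\mathbf S')$, at most $2m^3$ terms have a repeated index. By Sheppard's formula, each other term has expectation $E\{(2/\pi)\arcsin\varrho\}^2\le1/d$. Therefore
$$E\|M_j\|^4\le2m^3+m^4/d,\qquad E(\hat\Lambda/m)^{1/2}\le C(d\wedge n)^{-1/4}.$$
Since $d\ge n^{0.9}$, we have $1/r\le Cn^{0.1}\log n$. Hence
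$$E\hat c/r\le Cn^{0.2+0.01-0.225}(\log n)^C\to0 .$$
Substituting Steps 2–5 into (2) proves the theorem. The argument for $\hat U$ is identical. ∎

**Construction used for Theorems 4 and 5.** For a unit vector $u$ and $0\le\rho\le1/2$, write $\zeta=u'X$. Let $P_u\in\mathcal P_d^0$ be given by
$$Y(1)\mid X\sim N(\rho\zeta-1,1),\qquad Y(0)\mid X\sim N(\rho\zeta+1,1).$$
Then $G(t\mid X)=g(t-\rho\zeta)$, where $g(y)=\Phi(y+1)-\Phi(y-1)$. The sharp bound is $\theta_0=g(0)$. For an absolute $c_0>0$,
$$g(y)\le\theta_0-c_0\min\{y^2,1\}. \tag{9}$$

**Lemma 2.** There is an absolute $A_0\ge1$ with the following property. For each integer $K\ge1$ and $\Omega=\sqrt{A_0K}$, there is a function $\psi$ that is orthogonal under $N(0,1)$ to all polynomials of degree at most $K$ and satisfies
$$|\psi(z)-e^{-z^2-\mathrm i\Omega z}|\le\tfrac14e^{-z^2}.$$

*Proof.* Let $m_k=E[(\zeta/\sqrt K)^ke^{-\zeta^2-\mathrm i\Omega\zeta}]$ for $0\le k\le K$. Shifting the contour by $-\mathrm i\Omega/3$ and using $(E|\zeta|^k)^{1/k}\le\sqrt k$ gives
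$$|m_k|\le e^{-\Omega^2/6}(1+\sqrt{A_0})^K .$$

Let $\Pi$ be the polynomial of degree at most $K$ with $\int_{-1}^1\Pi(x)x^k\,dx=m_k$ for all $k\le K$. The Legendre polynomial of degree $k$ is bounded by one on $[-1,1]$. By the three-term recurrence, its coefficients have absolute sum at most $3^k$. Expanding $\Pi$ in this basis gives
$$\sup_{[-1,1]}|\Pi|\le(K+1)^23^K\max_k|m_k|.$$

With $\phi$ the standard normal density, set
$$\psi(z)=e^{-z^2-\mathrm i\Omega z}-\frac{\Pi(z/\sqrt K)}{\sqrt K\,\phi(z)}\,\mathbb I\{|z|\le\sqrt K\}.$$
Orthogonality holds by construction. The second term, multiplied by $e^{z^2}$, is at most $\{C(1+\sqrt{A_0})e^{-A_0/6}\}^K$ in modulus. This is at most $1/4$ for large $A_0$. ∎

Take a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$, vanishes outside $[-3,3]$, and has $|\chi'|\le2$. Let $a=c_1/\Omega^2$ for a small absolute $c_1\le c_0/2$. For $\rho>0$, define $\tilde P_u$ by adding
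$$-a\rho^2\chi(t/\rho)\operatorname{Re}\big[e^{\mathrm i\Omega t/\rho}\psi(\zeta)\big]$$
to the conditional distribution function of $Y(1)$ under $P_u$.

The conditional density changes by
$$\operatorname{Re}[\eta(t)\psi(\zeta)],\qquad\text{where }|\eta(t)|\le3c_1\rho\,\mathbb I\{|t|\le3/2\}. \tag{10}$$
For $|t|\le3/2$ we have $\phi(t-\rho\zeta+1)\ge ce^{-\zeta^2}$. So the new density is nonnegative when $c_1$ is small, and it integrates to one.

**Lemma 3.** For an absolute $c>0$, $\ \theta_L^*(\tilde P_u)\le\theta_0-c\rho^2/K$.

*Proof.* Put $\tau=t/\rho$. By (9) and Lemma 2, under $\tilde P_u$,
$$\frac{G(t\mid X)-\theta_0}{\rho^2}\le-c_0\min\{(\tau-\zeta)^2,1\}-a\chi(\tau)e^{-\zeta^2}\big\{\cos(\Omega(\tau-\zeta))-\tfrac14\big\}.$$
If $\Omega|\tau-\zeta|>1$, the right side is at most $-2a+5a/4$. Otherwise the cosine exceeds $1/2$, and the right side is at most $-a\chi(\tau)e^{-\zeta^2}/4$.

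So the supremum over $t$ is never positive, and it is at most $-a/(4e)$ when $|\zeta|\le1$. Take expectations. ∎

Let $P_\emptyset$ be the law of one observation when $\rho=0$. Then $1+\chi^2(P_u\|P_\emptyset)=Ee^{\rho^2\zeta^2}=(1-2\rho^2)^{-1/2}$. Together with (10), this shows that both $P_u$ and $\tilde P_u$ have $\chi^2$-divergence from $P_\emptyset$ at most $C_1\rho^2$, for an absolute $C_1\ge1$.

From now on, let $u$ be uniform on the sphere, and set
$$\rho^2=\min\Big\{\frac14,\frac d{24C_1n}\Big\},\qquad\varrho_0^2=\frac{6C_1n\rho^2}d\le\frac14 .$$

**Lemma 4.** Given $u$, let $\mathcal D$ consist of at most $n$ independent observations, each drawn from a specified one of $P_u$ and $\tilde P_u$. Let $X\sim N(0,I_d)$ be independent of $(u,\mathcal D)$. If $f$ is orthogonal under $N(0,1)$ to all polynomials of degree at most $k$, then
$$E\big|E[f(u'X)\mid\mathcal D,X]\big|^2\le\|f\|_2^2\big(\varrho_0^{k+1}+\sqrt2e^{-n\rho^2}\big).$$

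*Proof.* Draw $\tilde u$ from the posterior of $u$ given $\mathcal D$, conditionally independently of $u$. By Mehler's formula, the left side equals
$$E\sum_{i>k}|f_i|^2(u'\tilde u)^i\le\|f\|_2^2\,E|u'\tilde u|^{k+1}.$$

Now change the law of the observations to $P_\emptyset$, keeping the rule that generates $\tilde u$ from $\mathcal D$. Under the new law, $u$ and $\tilde u$ are independent, and the likelihood ratio has second moment at most $e^{C_1n\rho^2}$. Cauchy–Schwarz and (7) give
$$P(|u'\tilde u|>\varrho_0)\le\sqrt2\exp\big(C_1n\rho^2/2-d\varrho_0^2/4\big)\le\sqrt2e^{-n\rho^2}.\qquad∎$$

**Proof of Theorem 4.** Take $K=\lceil4\log n/\log(1/\varrho_0)\rceil$. Let $\mathbb M_i$ be the law of the sample, averaged over $u$, when the first $i$ observations come from $\tilde P_u$ and the rest from $P_u$.

Under $\mathbb M_{i-1}$ and $\mathbb M_i$, the observations $\mathcal D$ other than the $i$th have the same law. Given $\mathcal D$, the density of the $i$th observation is the posterior mean of its density under $P_u$ or $\tilde P_u$, respectively. By (10) and Lemma 4,
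$$\mathrm{TV}(\mathbb M_{i-1},\mathbb M_i)\le C\,E\big|E[\psi(u'X)\mid\mathcal D,X]\big|\le C\big(n^{-4}+e^{-n\rho^2}\big)^{1/2}.$$
Since $n\rho^2\ge cn^{0.9}$, summing over $i$ gives $\mathrm{TV}(\mathbb M_0,\mathbb M_n)\to0$.

By coverage and Lemma 3, the event $\{L_n\le\theta_0-c\rho^2/K\}$ has probability at least $1-\alpha-o(1)$ under $\mathbb M_n$. The same therefore holds under $\mathbb M_0$, and hence under some $P_u$, for which $\theta_L^*=\theta_0$.

It remains to check that $\rho^2/K\ge c\min\{1,r_n\}$.

- If $d\le6C_1n$, then $\varrho_0=1/2$, so $\rho^2/K\ge cd/(n\log n)\ge cr_n$.
- If $d>6C_1n$, then $\rho^2=1/4$ and $\log(1/\varrho_0)\ge c\log(1+d/n)$, so $K\le1+C/r_n$. ∎

**Proof of Theorem 5.** Draw $u$ uniformly and the sample from $P_u$. Let $\hat s$ be any adjustment computed from the whole sample. It may be randomized and may take infinite values, with the convention $\sin(\pm\infty)=0$.

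Apply Lemma 4 with $f=\sin$ and $k=0$. Since $\|\sin\|_2^2=(1-e^{-2})/2>0.43$, for large $n$ and a new $X$,
$$E\{\sin(\hat s(X)/\rho)-\sin\zeta\}^2\ge\|\sin\|_2^2\,\{1/2-o(1)\}\ge1/5 .$$
Because $4\rho^2\le1$, we also have
$$\rho^2\{\sin(\hat s/\rho)-\sin\zeta\}^2\le\min\{(\hat s-\rho\zeta)^2,1\}.$$
By (9),
$$E[\theta_0-\Delta(\hat s)]\ge c_0\rho^2/5\ge c\min\{1,d/n\}. \tag{11}$$

Fava's estimator is an average over folds of empirical versions of $\Delta(\hat s_k+\hat t)$, where $\hat t$ is the maximizing shift. Apply the Dvoretzky–Kiefer–Wolfowitz inequality conditionally on the assignments and the other folds. The expected error of each empirical version is then $O(n^{-1/2})$, uniformly in the shift. Applying (11) to $\hat s_k+\hat t$ proves the first claim, since $d/n\ge n^{-0.1}$.

For the second claim, a feasible dual solution at $x$ is a pair of functions with
$$v_1(y_1)+v_0(y_0)\le\mathbb I\{y_1\le y_0\}.$$
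Its value is $E[v_1(Y(1))+v_0(Y(0))]$. Normalize $\sup v_1=1$, and set $\varphi(y)=\max\{0,\sup_{y'>y}v_1(y')\}$.

Feasibility gives $v_0\le-\varphi$. Also $v_1\le\varphi$ outside a countable set. The function $\varphi$ is nonincreasing with values in $[0,1]$, so it agrees almost everywhere with the survival function of a random threshold in $[-\infty,\infty]$. The outcomes are continuous, so the dual value is at most the expected value of $\Delta$ at this randomized adjustment. Thus (11) applies. ∎
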